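# Minimax Rates in Stochastic Contextual Partial Monitoring Without Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard regret bounds for contextual partial monitoring do not depend on the number of contexts, but they require observable loss differences. We determine how far this requirement can be relaxed when, following Rustichini, each policy is charged the largest loss consistent with the feedback. We assume i.i.d. rounds, a known context distribution on $C$ points, and $K$ deterministic policies. For a two-action treatment game, the minimax regret is, up to universal constants,

$$T\min\Big\{1,\ \frac{\log\big(1+\sqrt{C\Lambda/T}\big)}{\Lambda}\Big\},\qquad \Lambda=\log\frac{eC}{\log_2K},$$

for all $T$, $C$ and $2\le K\le 2^C$. For fixed $K$ and $\delta>0$, no finite game has a worse rate once $C\ge T^{1/3+\delta}$.

We also classify all finite games by a degree $D\in\{1,2,\dots,\infty\}$, and every degree occurs. The context-free bound $O(T^{2/3}(\log K)^{1/3})$ holds exactly for games of degree one. For any other degree, and fixed $K$ at least the number of actions, regret becomes linear at order $T^{D/(D-1)}$ contexts, or beyond $T^{1+o(1)}$ if $D=\infty$.

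## 1 Introduction

A finite partial monitoring game consists of a loss matrix $L\in[0,1]^{N\times M}$ and a feedback matrix $H$. In round $t$ of the contextual problem, the learner sees a context $x_t$ and chooses an action $I_t$. Against the outcome $j_t$ it pays $L_{I_t,j_t}$ and sees only $H_{I_t,j_t}$. The paper *Minimax Rates in Contextual Partial Monitoring* [1] gives regret bounds against $K$ policies of order $T^{2/3}(\log K)^{1/3}$ under global observability and $\sqrt{T\log K}$ under pairwise observability. Neither depends on the number of contexts.

One motivation given in [1] is partial identification, where the feedback only confines the losses to a range. Observability often fails there. Consider the *treatment game*. An outcome $(y_0,y_1)\in\{0,1\}^2$ records whether a patient would recover without and with treatment, and action $a\in\{0,1\}$ reveals $y_a$. Harming a patient costs twice as much as failing to help one. With columns ordered $00,01,10,11$,

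$$L=\begin{bmatrix}0&1/2&0&0\\0&0&1&0\end{bmatrix},\qquad H=\begin{bmatrix}0&0&1&1\\0&1&0&1\end{bmatrix}.\tag{1}$$

The feedback determines the two recovery rates, but in general not the probability of harm.

Without contexts, the remedy is to charge the comparator the largest loss consistent with the feedback distributions [17]. Regret $O(T^{2/3})$ is then possible in every finite game [11]. We ask whether observability can be removed from the contextual bounds in the same way.

Let the rounds be i.i.d., with $x_t\sim\mu$ for a known distribution $\mu$ on $[C]$, and $j_t\sim u_{x_t}$ for unknown $u_1,\dots,u_C\in\triangle_M$. Let $W_a(u)$ be the largest expected loss of action $a$ over outcome distributions that no action can distinguish from $u$. For a class $\Pi$ of maps $[C]\to[N]$, put

$$W(\pi)=\sum_x\mu_xW_{\pi(x)}(u_x),\qquad \mathcal R_T=\mathbb E\sum_{t=1}^TL_{I_t,j_t}-T\min_{\pi\in\Pi}W(\pi).$$

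We study

$$\mathcal R^*(T,C,K)=\sup_{\mu,\ |\Pi|\le K}\ \inf_{\text{learner}}\ \sup_{u_1,\dots,u_C}\mathcal R_T .$$

The learner may play any action after seeing $x_t$, and its computation is unrestricted. In globally observable games, $\mathcal R^*$ is the ordinary minimax pseudo-regret (Section 2).

### 1.1 Related Work

The conclusion of [1] asks how the rate depends on the complexity of the context. The question is posed for locally observable games, on the strength of [1, Theorem 3], which asserts $\Omega(T^{2/3})$ regret whenever pairwise observability fails. That assertion is incorrect for learners that see the context. In a locally observable game, one can run a noncontextual algorithm [13] separately for each of the at most $N^K$ vectors of recommendations, which gives regret $\tilde O(\sqrt{N^KT})$. In the construction of [1], thresholding the context at $1/2$ beats both policies. We therefore study the question for games without observability.

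Other regret bounds for finite games with side information also assume observability [4, 5]. The results on Rustichini's regret in [11, 12, 17] are noncontextual. Applying [11] in each context gives order $C^{1/3}T^{2/3}$.

The loss in (1) is an asymmetric counterfactual utility in the sense of Ben-Michael, Imai and Jiang [6]. They and D'Adamo [8] give offline upper bounds for partially identified policy learning, using nuisance estimates and margin conditions. We assume neither.

Technically, the closest work estimates nonsmooth functionals by polynomial approximation and moment matching [7, 10, 15]. For $C$ coins tossed $k$ times each, Vinayak et al. [18] obtain Wasserstein rates $1/k$ and $1/\sqrt{k\log C}$ for the distribution of the biases, in two ranges of $k$. Collision thresholds like those of Section 5 appear in Rényi entropy estimation [2]. Estimation lower bounds do not by themselves bound regret, because a learner can use the data from the current context to beat every policy in $\Pi$. Our lower bound must control this gain.

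We also borrow recentering from [1], coverage through a logarithmic potential from [3], randomized multilevel estimation from [16], and the Bayesian minimax argument of [14].

### 1.2 Our Contributions

Section 3 proves the upper bound displayed in the abstract for all games satisfying a nonlinear version of pairwise observability. This includes every two-action game. A second algorithm attains it in every finite game when $K$ is fixed and $C\ge T^{1/3+\delta}$.

Section 4 proves the matching lower bound for the treatment game. With only two policies, it gives the following rates for large $T$.

| Number of contexts | Order of the minimax regret |
|---|---|
| $C\le T/\log T$ | $\sqrt{CT/\log(eC)}$ |
| $C=T$ | $T\log\log T/\log T$ |
| $C=T^\beta$, fixed $\beta>1$ | $T(\beta-1)/\beta$ |

In the first range, competing with all $2^C$ policies costs $\sqrt{CT}$. Shrinking the class to two policies thus saves only a factor of order $\sqrt{\log(eC)}$.

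Section 5 finds, for every finite game, how many contexts it tolerates before regret becomes linear. It also identifies exactly which games retain the context-free $T^{2/3}$ bound.

**Notation.** Logarithms are natural unless marked, and $K\ge2$. The letter $c$ denotes a positive constant that depends only on the game and may change between occurrences. Contexts with $\mu_x=0$ are ignored. We set $\Lambda=\log(eC/\log_2K)$, which is at least $1$ when $K\le2^C$, and

$$\varepsilon(k,\lambda)=\lambda^{-1}\log\big(1+\sqrt{\lambda/k}\big)\qquad(k,\lambda>0).$$

## 2 Partial Identification with Context

**The Flags.** Let $\ell_a$ be row $a$ of $L$, written as a column. Let $S_a$ be the signal matrix of action $a$, so that $S_au$ is the law of its feedback under $u$. Stack these matrices into $S$, with $d$ rows. The vector $Su\in[0,1]^d$ is the *flag* of $u$.

Hoffman's bound [9] implies that, for all $u,v\in\triangle_M$,

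$$\text{some }u'\in\triangle_M\text{ has }Su'=Su\text{ and }\|u'-v\|_1\le c\|Su-Sv\|_1.\tag{2}$$

The same holds with any subset of the rows of $S$.

**The Worst-Case Losses.** Formally,

$$W_a(u)=\max\{\ell_a^\top u':u'\in\triangle_M,\ Su'=Su\}.$$

This function is concave and is at least $\ell_a^\top u$. By (2) it is Lipschitz in the flag. Extending and truncating, we may write $W_a(u)=\phi_a(Su)$ for a Lipschitz $\phi_a:\mathbb R^d\to[0,1]$.

Global observability in the sense of [1] says that every $(\ell_a-\ell_b)^\top u$ is a linear function of $Su$. In that case one $u'$ attains the maximum for all actions, and $W_a(u)-W_b(u)=(\ell_a-\ell_b)^\top u$. Replacing each $u_x$ by its maximizer changes neither the feedback nor the pseudo-regret. Hence the two minimax problems coincide.

**Their Interaction.** We use two notions. The first extends pairwise observability.

**Definition 1.** *A game is* pairwise identifiable *if, for all actions $a,b$, the difference $W_a(u)-W_b(u)$ depends only on $(S_au,S_bu)$.*

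Every two-action game qualifies, as does every game in which all pairs of actions are pairwise observable. By (2), the difference can be written as $\phi_{ab}(S_au,S_bu)$ for a globally defined Lipschitz function $\phi_{ab}$ with values in $[-1,1]$.

The second notion counts how many moments of the flag are needed to act safely. For a probability measure $\nu$ on $\triangle_M$ and a mixed action $q$, let

$$\operatorname{mom}_D(\nu)=\Big(\int(Su)^\alpha\,\nu(du)\Big)_{|\alpha|\le D},\qquad \operatorname{reg}(q,\nu)=\max_a\int\big(q^\top Lu-W_a(u)\big)\,\nu(du),$$

where $\alpha$ is a multi-index. With $z$ ranging over attainable moment vectors, set

$$\Gamma_D=\sup_z\ \min_{q\in\triangle_N}\ \sup_{\nu:\ \operatorname{mom}_D(\nu)=z}\operatorname{reg}(q,\nu).$$

This sequence is nonincreasing in $D$.

**Definition 2.** *The* degree *of a game is the least $D\ge1$ with $\Gamma_D\le0$, or $\infty$ if there is none.*

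## 3 Polynomial Approximation Algorithms

### 3.1 A Loss Estimate with Smaller Bias

With $k$ observations of a context, the plug-in estimate of $W_a$ can have bias of order $k^{-1/2}$. Bias accumulates across contexts, whereas variance averages out. The next lemma trades one for the other.

**Lemma 1.** *Let $\phi:\mathbb R^d\to[-1,1]$ be Lipschitz and let $k,\lambda>0$. There is an estimator $Y=Y(Z)$ such that, for every $f\in[0,1]^d$ and independent $Z_i\sim\operatorname{Poisson}(kf_i)$,*

$$|\mathbb EY-\phi(f)|\le c\,\varepsilon(k,\lambda),\qquad \operatorname{Var}Y\le c\,e^\lambda\varepsilon(k,\lambda)^2.$$

*Here $c$ depends only on $d$ and the Lipschitz constant.*

To obtain Poisson counts, both algorithms use epochs of random length. Put $m_*=\lceil\log_2T\rceil$. For $0\le m<m_*$, epoch $m$ has an independent $\operatorname{Poisson}(2^m)$ length. Epoch $m_*$ lasts until the game ends.

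### 3.2 Pairwise Identifiable Games

Let $A_x=\{\pi(x):\pi\in\Pi\}$. For a distribution $Q$ on $\Pi$, write $Q(a|x)=Q\{\pi:\pi(x)=a\}$. Functions of $\pi$ are extended to $Q$ by averaging.

> **Algorithm 1.** Set $\lambda=(\Lambda+3)/4$ and $\hat W_{-1}=0$. Let $B$ be the constant of Lemma 3 in Appendix B. In epoch $m$:
>
> 1. Choose $Q_m$ to minimize
> $$\hat W_{m-1}(Q)+4B\sum_x\mu_x\,\varepsilon(2^m\mu_x,\lambda)\sum_{a\in A_x}\log\frac1{Q(a|x)}.$$
> 2. In each round, play $I_t\sim Q_m(\cdot|x_t)$.
> 3. Compute $\hat W_m$ as in Lemma 3, comparing each action at $x$ with the most probable action there.

**Theorem 1.** *In a pairwise identifiable game, for all $T,C\ge1$ and $2\le K\le2^C$,*

$$\mathcal R^*(T,C,K)\le c\,T\min\{1,\varepsilon(T/C,\Lambda)\}.$$

For an action played with probability $\rho$, we apply Lemma 1 with parameters $(\rho k,\rho\lambda)$. The bias bound then grows by $1/\rho$, which is the quantity the logarithmic barrier controls.

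### 3.3 Arbitrary Games

In a general game, exploration can cost a constant per round. We explore a few contexts heavily and most contexts lightly. The costs of exploration and of having many contexts then add instead of multiplying.

**Theorem 2.** *In every finite game, for all $T\ge2$, $C\ge1$ and $\lambda\ge1$,*

$$\mathcal R^*(T,C,K)\le c\,T\varepsilon(T/C,\lambda)+c\,(e^\lambda\log K)^{1/3}\,T^{2/3}\log T.$$

*Consequently, for fixed $K$ and $\delta>0$, the bound of Theorem 1 holds in every game when $C\ge T^{1/3+\delta}$ and $K\le 2^C$, with a constant depending also on $K$ and $\delta$.*

Lemma 1 is proved in Appendix A, and the two theorems in Appendix B.

## 4 Lower Bound

Theorem 1 cannot be improved in any range of its parameters.

**Theorem 3.** *In the treatment game (1), for all $T,C\ge1$ and $2\le K\le2^C$,*

$$\mathcal R^*(T,C,K)\ge c\,T\min\{1,\varepsilon(T/C,\Lambda)\}.$$

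*The bound holds with uniform contexts. For $K=2$, it holds for the policies "always treat" and "never treat".*

The proof is in Appendix C. It uses outcome distributions indexed by a scalar $\theta$, for which the gain from treating is $(|\theta|-\bar\theta)/2$. Each context draws its own $\theta$ from one of two priors. For an integer $D$, these priors have three properties:

1. The mean gains have opposite signs and size of order $1/D$.
2. The priors differ only at frequencies of order $D$, which the feedback barely detects.
3. Both priors are concentrated at scale $1/D$.

The first two properties hide which policy is better. The third limits the gain from departing from the policies. With $k$ observations per context, that gain is $O(\sqrt k/D^2)$ per round, which is a small fraction of $1/D$ for our choice of $D$.

## 5 A Classification by Degree

Regret can be negative, so we call it *sublinear* if $\limsup_T\mathcal R^*/T\le0$ and *linear* if $\liminf_T\mathcal R^*/T>0$. Here $C$ may depend on $T$.

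**Theorem 4.** *Let a finite game have degree $D$. In (b) and (c), fix $K\ge N$.*

*(a) If $D=1$, then $\mathcal R^*(T,C,K)\le c\,T^{2/3}(\log K)^{1/3}$ for all $T,C,K$.*

*(b) If $2\le D<\infty$, regret is sublinear when $C=o(T^{D/(D-1)})$. It is linear when $C\ge A\,T^{D/(D-1)}$, for a constant $A$ depending on the game.*

*(c) If $D=\infty$, regret is sublinear when $C\le T^{1+o(1)}$. It is linear when $C\ge T^{1+\delta}$ for a fixed $\delta>0$.*

*(d) Every degree in $\{1,2,\dots,\infty\}$ occurs. Globally observable games have degree $1$, and the treatment game has degree $\infty$.*

A moment of order $D$ can be estimated only from contexts seen at least $D$ times. For uniform contexts with $C\gg T$, there are about $T^D/C^{D-1}$ of these, which explains the threshold. Appendix D gives the proof.

## 6 Conclusion

Under the worst-case benchmark, the context-free $T^{2/3}$ guarantee extends from globally observable games to games of degree one, and no further. Every other game tolerates a number of contexts with exponent $2,3/2,4/3,\dots$ or $1$. In the treatment game, the minimax rate moves from $\sqrt T$ to $T$ as the number of contexts grows, even with two policies, and we have determined it up to constants.

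Our upper bounds assume i.i.d. rounds and, except for Theorem 4(a), use knowledge of $\mu$. We do not determine the rates without these assumptions, or the exact rate below the threshold for each game of finite degree.

## References

[1] Anonymous. Minimax rates in contextual partial monitoring. Manuscript.

[2] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 2017.

[3] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

[4] K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

[5] G. Bartók and C. Szepesvári. Partial monitoring with side information. In *ALT*, 2012.

[6] E. Ben-Michael, K. Imai, and Z. Jiang. Policy learning with asymmetric counterfactual utilities. arXiv:2206.10479, 2022.

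[7] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[8] R. D'Adamo. Orthogonal policy learning under ambiguity. arXiv:2111.10904, 2021.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

[10] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

[11] J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: Optimal convergence rates. In *AISTATS*, 2017.

[12] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In *COLT*, 2022.

[13] T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In *ALT*, 2019.

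[14] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[17] A. Rustichini. Minimizing regret: The general case. *Games and Economic Behavior*, 1999.

[18] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

## A Proofs for the Loss Estimates

Write $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\,d\omega$. For an integer $D\ge1$, the Jackson kernel is $J_D=F_D^2/\langle F_D^2\rangle$, where

$$F_D(\omega)=\sum_{|n|<D}(D-|n|)e^{in\omega}=\frac{\sin^2(D\omega/2)}{\sin^2(\omega/2)}.$$

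It is even and nonnegative, has degree $2D-2$, and has nonnegative Fourier coefficients. Since $\langle F_D^2\rangle=D(2D^2+1)/3$ and $F_D\le\min\{D^2,\pi^2/\omega^2\}$ on $[-\pi,\pi]$,

$$\langle J_D\rangle=1,\qquad J_D(0)\ge D,\qquad \langle\omega^2J_D\rangle\le c/D^2.\tag{3}$$

Parseval's identity for $F_D(\cdot+iv)$ also gives

$$\langle|J_D(\cdot+iv)|\rangle\le e^{2Dv}\qquad(v\ge0).\tag{4}$$

For a polynomial $P$ and counts $Z$ as in Lemma 1, define

$$\hat P=P(\partial_w)\prod_i(1+w_i/k)^{Z_i}\Big|_{w=0}.$$

The Poisson generating function gives

$$\mathbb E\prod_i(1+w_i/k)^{Z_i}(1+w_i'/k)^{Z_i}=\exp\sum_if_i\big(w_i+w_i'+w_iw_i'/k\big).$$

Expand the factors $e^{f_iw_iw_i'/k}$ and differentiate at zero. This yields

$$\mathbb E\hat P=P(f),\qquad \operatorname{Var}\hat P=\sum_{\alpha\ne0}\frac{f^\alpha}{k^{|\alpha|}\alpha!}\big(\partial^\alpha P(f)\big)^2.\tag{5}$$

*Proof of Lemma 1.* Write $\varepsilon=\varepsilon(k,\lambda)$, $\kappa=1/(10d)$ and $D=\lfloor\kappa/\varepsilon\rfloor$. If $D=0$, take $Y=0$. Otherwise $1/D\le c\varepsilon$.

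Convolve $\phi(2\cos\omega_1,\dots,2\cos\omega_d)$ with $J_{\lceil D/2\rceil}$ in each variable. The result $\Psi$ is even in each variable. Thus $\Psi(\omega)=P(2\cos\omega_1,\dots,2\cos\omega_d)$ for a polynomial $P$ of degree at most $D$ in each variable. By (3), $|P-\phi|\le c/D$ on $[0,1]^d$. So $Y=\hat P$ has the required bias.

The first partial derivatives of $\Psi$ are bounded by $c$ on $\mathbb R^d$. They are trigonometric polynomials of degree at most $D$ in each variable, so the maximum principle bounds them by $ce^{D\|v\|_1}$ at $\omega+iv$. Also, $w\mapsto\arccos(w/2)$ is holomorphic on $|w|\le3/2$, with derivative of modulus at most $1$. Hence, for $f\in[0,1]^d$ and complex $z$ with $|z_i|\le1/2$,

$$|P(f+z)-P(f)|\le c\|z\|_1e^{D\|z\|_1}\le(c/D)e^{2D\|z\|_1}.$$

Let $\alpha\ne0$ have all $\alpha_i\le D$. Cauchy's estimate with radii $\alpha_i/(2D)$, in the coordinates where $\alpha_i>0$, gives $|\partial^\alpha P(f)|\le(c/D)(2eD)^{|\alpha|}$. By (5),

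$$\operatorname{Var}Y\le\frac c{D^2}\Big(\sum_{r=0}^D\frac{(36D^2/k)^r}{r!}\Big)^d.$$

Put $s=\sqrt{\lambda/k}$. We have $D\log(1+s)\le\kappa\lambda$ and $(1+s)\log(1+s)\ge s$. The inner sum is therefore at most

$$(1+s)^{2D}\exp\frac{36D^2}{k(1+s)^2}\le e^{(2\kappa+36\kappa^2)\lambda}\le e^{\lambda/d}.\qquad\square$$

**Lemma 2.** *If $\zeta_x\in\mathbb R^N$ are independent centered random vectors, then*

$$\mathbb E\max_{\pi\in\Pi}\Big|\sum_x\mu_x\zeta_{x,\pi(x)}\Big|\le\Big(8\log(2K)\sum_{x,a}\mu_x^2\,\mathbb E\zeta_{x,a}^2\Big)^{1/2}.$$

*Proof.* Symmetrize with one Rademacher sign per context, at the cost of a factor $2$. Given $\zeta$, each of the at most $2K$ signed sums is sub-Gaussian with variance proxy $\sum_{x,a}\mu_x^2\zeta_{x,a}^2$. Apply the sub-Gaussian maximal inequality and then Jensen's inequality. $\square$

## B Proofs of Theorems 1 and 2

We use four elementary properties of $\varepsilon=\varepsilon(k,\lambda)$.

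- **(E1)** $\varepsilon(\rho k,\rho\lambda)=\varepsilon/\rho$.
- **(E2)** $\varepsilon^2\le1/(k\lambda)\le e^{2\lambda\varepsilon}\varepsilon^2$, because $\sqrt{\lambda/k}=e^{\lambda\varepsilon}-1$.
- **(E3)** As functions of $k$, $\varepsilon$ decreases and $\sqrt k\,\varepsilon$ increases.
- **(E4)** $\sum_x\mu_x\varepsilon(n\mu_x,\lambda)\le\varepsilon(n/C,\lambda)$. Indeed, $k\varepsilon$ is concave in $k$, being the perspective of a concave function.

Write $\varepsilon_m=\varepsilon(2^m/C,\lambda)$. For the analysis, let play continue past round $T$, so that every epoch is defined.

Suppose the conditional expected regret of each round of epoch $m$ is at most $r_m\ge0$, where $r_m$ is determined at the start of the epoch. Then $r_m$ is independent of that epoch's length. Using (E3) for the second inequality,

$$\mathcal R_T\le\sum_{m=0}^{m_*}2^m\,\mathbb Er_m,\qquad \sum_{m=0}^{m_*}2^m\varepsilon_m\le c\,T\varepsilon(T/C,\lambda).\tag{6}$$

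### B.1 Pairwise identifiable games

Here $\lambda=(\Lambda+3)/4\ge1$. Define

$$V_m(\pi)=\sum_x\frac{\mu_x\,\varepsilon(2^m\mu_x,\lambda)}{Q_m(\pi(x)|x)}.$$

**Lemma 3.** *There is a constant $B$, depending only on the game, with the following property. Fix any $Q_m$ with $Q_m(a|x)>0$ for all $a\in A_x$. The data of epoch $m<m_*$ yield estimates satisfying*

$$|\hat W_m(\pi)-W(\pi)+w_m|\le BV_m(\pi)+\xi_m\quad\text{for all }\pi\in\Pi,$$

*where $w_m$ and $\xi_m\ge0$ do not depend on $\pi$, and $\mathbb E\xi_m\le c\varepsilon_m$.*

*Proof.* If $\varepsilon_m>1$, take $\hat W_m=0$, $w_m=0$ and $\xi_m=1$. Assume now that $\varepsilon_m\le1$, and put $n=2^m$.

At context $x$, let $b=b_x$ be the most probable action, and write $k=n\mu_x$ and $\epsilon_x=\varepsilon(k,\lambda)$. For $a\in A_x\setminus\{b\}$, let $\rho=Q_m(a|x)$. Keep all observations of $a$ at $x$, and keep each observation of $b$ with probability $\rho/Q_m(b|x)$. The resulting symbol counts $Z$ are independent Poisson variables with mean vector $\rho kf$, where $f=(S_au_x,S_bu_x)$.

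We construct an estimate $Y_{x,a}$ of $\phi_{ab}(f)$ and set

$$Y_{x,b}=0,\qquad \hat W_m(\pi)=\sum_x\mu_xY_{x,\pi(x)},\qquad w_m=\sum_x\mu_xW_{b_x}(u_x).$$

Estimates at different contexts are independent. There are two cases.

*Frequent actions, $\rho\ge\lambda^{-2}$.* Use Lemma 1 with parameters $(\rho k,\rho\lambda)$. By (E1), the bias is at most $c\epsilon_x/\rho$ and the variance is at most $ce^\lambda\lambda^4\epsilon_x^2$. Both inequalities of (E2), together with $\varepsilon_m\le1$, give

$$\sum_{(x,a)\text{ frequent}}\mu_x^2\operatorname{Var}Y_{x,a}\le\frac{ce^\lambda\lambda^4}{n\lambda}\le\frac{ce^{3\lambda}\lambda^4\varepsilon_m^2}{C}.$$

Moreover, $\log(2K)/C\le ce^{-4\lambda}$. By Lemma 2, the expected maximum over $\pi$ of the centered contribution of these pairs is at most $c\lambda^2e^{-\lambda/2}\varepsilon_m\le c\varepsilon_m$.

*Rare actions, $\rho<\lambda^{-2}$.* Use $Y_{x,a}=\phi_{ab}(Z/(\rho k))$, and let $\Delta_{x,a}\le2$ be its absolute error. We claim that

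$$\mathbb E(\Delta_{x,a}-2\epsilon_x/\rho)_+\le c\epsilon_x.\tag{7}$$

The left side vanishes if $\epsilon_x\ge\rho$. Otherwise $\lambda\epsilon_x\le1$, so (E2) gives $1/k\le e^2\lambda\epsilon_x^2$, and hence $1/(\rho k)\le e^2$. A Poisson variable of mean $v$ has fourth central moment $v+3v^2$. Therefore

$$\mathbb E\Delta_{x,a}^4\le c(\rho k)^{-2}\le c\lambda^2\epsilon_x^4/\rho^2.$$

Since $(\Delta-s)_+\le\Delta^4/s^3$, the left side of (7) is at most $c\rho\lambda^2\epsilon_x\le c\epsilon_x$.

Let $\xi_m$ be the maximum from the first case plus $\sum_{(x,a)\text{ rare}}\mu_x(\Delta_{x,a}-2\epsilon_x/\rho)_+$. By (7) and (E4), $\mathbb E\xi_m\le c\varepsilon_m$. The remaining error at each pair is at most $B\epsilon_x/\rho$, and these errors sum to at most $BV_m(\pi)$. $\square$

*Proof of Theorem 1.* Let $r(\pi)=W(\pi)-\min_{\pi'}W(\pi')$ and

$$U_m=\max_\pi\{4BV_m(\pi)-2r(\pi)\}\ge0.$$

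Differentiate the objective of Algorithm 1 at $Q_{m+1}$ in the direction of the point mass on $\pi$. Optimality and (E4) give

$$4BV_{m+1}(\pi)\le\hat W_m(\pi)-\hat W_m(Q_{m+1})+4BN\varepsilon_{m+1}.$$

Similarly, $U_0\le4BN\varepsilon_0$. The error in Lemma 3 is at most $r(\pi)/2+U_m/4+\xi_m$. Substitute this for both estimates and maximize over $\pi$:

$$U_{m+1}+\tfrac12r(Q_{m+1})\le\tfrac12U_m+2\xi_m+4BN\varepsilon_{m+1}.$$

By (E3), $\varepsilon_m\le\sqrt2\,\varepsilon_{m+1}$. Thus

$$\frac{\mathbb EU_{m+1}+\frac12\mathbb Er(Q_{m+1})}{\varepsilon_{m+1}}\le\frac1{\sqrt2}\,\frac{\mathbb EU_m}{\varepsilon_m}+c.$$

By induction, $\mathbb Er(Q_m)\le c\varepsilon_m$ for $m\ge1$. This also holds for $m=0$, because $\varepsilon_0\ge\log(1+\sqrt C)/\log(eC)$ is bounded below.

Since $\ell_a^\top u\le W_a(u)$, we may take $r_m=r(Q_m)$ in (6). Finally, $\Lambda/4\le\lambda\le\Lambda$ gives $\varepsilon(k,\lambda)\le4\varepsilon(k,\Lambda)$, and regret never exceeds $T$. $\square$

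### B.2 Arbitrary games

*Proof of Theorem 2.* We may assume $e^\lambda\log K\le T$, since otherwise the bound is trivial. Choose an integer $h\ge0$ such that $\gamma=2^{-h}$ is within a factor $2$ of $(e^\lambda\log K/T)^{1/3}$. Then $h+1\le c\log T$.

At the start of each epoch, every context independently draws a level $l_x\in\{0,\dots,h\}$ with $\mathbb P(l_x\le l)=2^{l-h}$. Each round receives an independent uniform mark in $[0,1]$ and an independent uniform action. The learner plays that action if the mark is at most $2^{-l_{x_t}}$. Otherwise it follows a policy minimizing the previous epoch's estimate, or any policy in epoch $0$. The probability of exploring is $\mathbb E2^{-l_x}\le(h+1)\gamma$.

Fix an epoch $m<m_*$, put $n=2^m$, and fix $x$ and $a$. Consider the rounds at $x$ with mark at most $2^{-l}$. The symbols that their uniform actions would produce give independent Poisson counts with mean vector $k_lSu_x$, where $k_l=2^{-l}n\mu_x/N$.

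Let $Y_l$ be the estimate of $\phi_a(Su_x)$ from Lemma 1 with parameters $(k_l,\lambda)$. The vector $(Y_l)_l$ is independent of $l_x$, and $Y_l$ is available whenever $l\ge l_x$. The learner can therefore compute

$$Y_{x,a}=Y_h+\sum_{l<h}2^{h-l}\,\mathbb 1\{l_x\le l\}(Y_l-Y_{l+1}),$$

whose mean is $\mathbb EY_0$. By Lemma 1 and (E2), $\mathbb E(Y_l-W_a(u_x))^2\le ce^\lambda/k_l$. The triangle inequality in $L^2$ gives

$$\operatorname{Var}Y_{x,a}\le\frac{c(h+1)^2e^\lambda}{\gamma n\mu_x}.$$

Set $\hat W_m(\pi)=\sum_x\mu_xY_{x,\pi(x)}$. Bounding the bias by (E3) and (E4), and the fluctuation by Lemma 2,

$$\mathbb E\max_\pi|\hat W_m(\pi)-W(\pi)|\le c\varepsilon_m+c(h+1)\sqrt{\frac{e^\lambda\log K}{\gamma2^m}}.$$

The next epoch's policy has expected suboptimality at most twice this, and epoch $0$ costs at most a constant. Hence (6) yields

$$\mathcal R_T\le c\,T\varepsilon(T/C,\lambda)+c(h+1)\Big(\gamma T+\sqrt{Te^\lambda\log K/\gamma}\Big),$$

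which proves the first claim.

For the second, we may assume that $\delta<1/2$ and $T$ is large. If $C\ge T^2$, then $\varepsilon(T/C,\Lambda)$ is bounded below and the claim is trivial. Otherwise take $\lambda=\delta\log T$, which is of the same order as $\Lambda$. The first term is then of order $T\varepsilon(T/C,\Lambda)$, which is at least of order $T^{2/3+\delta/2}/\sqrt{\log T}$. It dominates the second term, which is $O(T^{2/3+\delta/3}\log T)$. $\square$

## C Proof of the Lower Bound

Let $\mu$ be uniform and $k=T/C$. Let $J=J_D$, for an integer $D$ chosen in Section C.4.

### C.1 Defining the alternatives

In the treatment game, put $p=\mathbb P(y_0=1)$ and $p'=\mathbb P(y_1=0)$. These two numbers determine the flag, and

$$\mathbb P(10)\le\min\{p,p'\},\qquad \mathbb P(01)=1-p-p'+\mathbb P(10).$$

We always use the outcome distribution attaining the first inequality. It maximizes both losses, so $\ell_a^\top u=W_a(u)$ for both actions. The gain from treating is

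$$g=W_0-W_1=\tfrac12\big(1-p-p'-\min\{p,p'\}\big).$$

For $\omega\in[-\pi,\pi]$, define

$$\theta=\frac{\sin\omega}{10},\qquad \bar\theta=\langle|\theta|J\rangle,\qquad p=\frac{1+\bar\theta}3+\theta,\qquad p'=\frac{1+\bar\theta}3-\theta.$$

Then $p,p'\in[1/5,1/2]$ and $g=(|\theta|-\bar\theta)/2$.

For $s\in\{-1,+1\}$, let $\nu_s$ have density $J(\omega)(1-s\cos4D\omega)$ with respect to $d\omega/2\pi$. This is a probability measure because $J$ has degree less than $4D$.

Split $[C]$ as evenly as possible into $\lfloor\log_2K\rfloor$ groups. Each has at most $4e^\Lambda$ elements. Let $\Pi$ consist of the policies that are constant on every group, so $|\Pi|\le K$. Each group draws an independent uniform sign $s$. Its contexts then draw independent parameters $\omega_x\sim\nu_s$, which determine $\theta_x$, $u_x$ and $g_x$.

Averaged over this prior, the regret is

$$T\,\mathbb E\max_{\pi\in\Pi}\frac1C\sum_x\pi(x)g_x-\sum_{t=1}^T\mathbb E[I_tg_{x_t}].\tag{8}$$

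### C.2 The gain of the best policy

The Fourier coefficient of $|\sin\omega|$ at frequency $n$ is $-2/(\pi(n^2-1))$ for even $n$, and zero for odd $n$. The coefficients $\hat J(n)$ are nonnegative and vanish for $|n|>2D-2$. By (3), their sum over even $n$ is $(J(0)+J(\pi))/2\ge D/2$. Hence

$$-\langle|\sin\omega|\,J\cos4D\omega\rangle=\sum_{n\text{ even}}\frac{2\hat J(n)}{\pi((4D+n)^2-1)}\ge\frac1{36\pi D}.$$

It follows that $\int g\,d\nu_s=s\Delta$, where

$$\Delta\ge\frac1{720\pi D}.\tag{9}$$

Consider the policy that treats exactly the groups with sign $+1$. It shows that the first term of (8) is at least $T\Delta/2$.

Unconditionally, $\omega_x$ has density $J$. By (3),

$$\mathbb Eg_x=0,\qquad \mathbb Eg_x^2\le\mathbb E\theta_x^2\le c/D^2.\tag{10}$$

### C.3 Bounding the total variation

The learner reads only one bit per round. We may therefore generate its observations from triples $(x_t,y_{0,t},y_{1,t})$ whose two bits are conditionally independent, with the correct marginals. This preserves the joint law of the parameters, contexts and actions. Let $r_y(\omega)$, for $y\in\{0,1\}^2$, be the resulting product probabilities.

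First suppose that the number of triples is $\operatorname{Poisson}(4T)$. Given the parameters, the counts of the pairs $(x,y)$ are independent, with means $4kr_y(\omega_x)$. Let $P_\omega$ be the law of the four counts at one context. Since $r_y(0)\ge1/25$,

$$\operatorname{KL}(P_\omega\|P_0)\le4k\sum_y\frac{(r_y(\omega)-r_y(0))^2}{r_y(0)}\le ck\theta^2.$$

Pinsker's inequality gives

$$\operatorname{TV}(P_\omega,P_0)\le c\sqrt k\,|\theta|.\tag{11}$$

**Lemma 4.** *Let $\tau=\operatorname{TV}\big(\int P_\omega\,d\nu_{+1},\int P_\omega\,d\nu_{-1}\big)$. For every $v\ge0$,*

$$\tau\le\exp\big(-2Dv+ck(e^v-1)^2\big).$$

*Proof.* For each count vector $z$, the function

$$P_\omega(z)=e^{-4k}\prod_y\frac{(4kr_y(\omega))^{z_y}}{z_y!}$$

is entire and $2\pi$-periodic in $\omega$. Shifting the contour by $iv$,

$$\tau\le\sum_z\big|\langle P_\omega(z)J(\omega)e^{4iD\omega}\rangle\big|\le e^{-4Dv}\Big\langle|J(\omega+iv)|\sum_z|P_{\omega+iv}(z)|\Big\rangle.$$

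The last sum equals $\exp(4k(G-1))$, where

$$G=\sum_y|r_y|=(|p|+|1-p|)(|p'|+|1-p'|)$$

is evaluated at $\omega+iv$.

If $v\le1$, then $p,1-p,p',1-p'$ have real parts at least $1/3-\cosh(1)/10>1/6$, and imaginary parts of size at most $cv$. The inequality $|w|\le\operatorname{Re}w+(\operatorname{Im}w)^2/(2\operatorname{Re}w)$ gives $G\le1+cv^2$. If $v\ge1$, then $G\le(1+e^v/5)^2\le e^{2v}$.

In both cases $G-1\le c(e^v-1)^2$. Now apply (4). $\square$

Fix a context $x$. Let $\mathbb P_{s,\omega}$ be the law of the first $T$ triples when the group of $x$ has sign $s$ and $\omega_x=\omega$, with all other parameters drawn from the prior. We claim that

$$\operatorname{TV}(\mathbb P_{s,\omega},\mathbb P_{+1,0})\le c\sqrt k\,|\theta|+8e^\Lambda\tau.\tag{12}$$

In the Poissonized sample, the counts are sufficient statistics. Given $s$, they are independent across the contexts of the group. The other groups contribute an independent factor common to both laws. By (11), the Poissonized distance is at most $c\sqrt k|\theta|+4e^\Lambda\tau$.

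The sample size is independent of the parameters, and it is at least $T$ with probability at least $1/2$ by Chebyshev's inequality. The Poissonized distance is therefore at least half the distance for $T$ triples. This proves (12).

### C.4 Finalizing the bound

Let $\psi_{t,x}\in[0,1]$ be the probability that the learner treats in round $t$ if $x_t=x$, given the first $t-1$ triples. The context $x_t$ is independent of the parameters and the past, so

$$\mathbb E[I_tg_{x_t}]=\frac1C\sum_x\mathbb E[\psi_{t,x}g_x].$$

Because $\mathbb Eg_x=0$, we can subtract the constant $\mathbb E_{+1,0}\psi_{t,x}$. By (12), (10) and the Cauchy–Schwarz inequality,

$$\mathbb E[\psi_{t,x}g_x]=\mathbb E\Big[g_x\big(\mathbb E_{s,\omega_x}\psi_{t,x}-\mathbb E_{+1,0}\psi_{t,x}\big)\Big]\le\frac cD\Big(\frac{\sqrt k}D+e^\Lambda\tau\Big).\tag{13}$$

This holds for every learner, whether or not it follows policies in $\Pi$.

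*Proof of Theorem 3.* Let $\varepsilon=\varepsilon(k,\Lambda)$ and $D=\lceil A/\varepsilon\rceil$, for a large universal constant $A$. By (E2), $\sqrt k/D\le1/A$.

Apply Lemma 4 with $v=\Lambda\varepsilon$. Then $k(e^v-1)^2=\Lambda$, so

$$e^\Lambda\tau\le e^{-(2A-c-1)\Lambda}.$$

Since $\Lambda\ge1$, (9) shows that the right side of (13) is at most $\Delta/4$ once $A$ is large enough. The average regret (8) is then at least

$$T\Delta/4\ge cT/D\ge c\,T\min\{1,\varepsilon\}.$$

The supremum over environments is at least this average. $\square$

## D Proof of Theorem 4

### D.1 Degree one

Put $\bar\ell_a(j)=W_a(e_j)$, where $e_j$ is the point mass on outcome $j$. Concavity gives $\bar\ell_a^\top u\le W_a(u)$.

If $Su'=Su$, the measure $\sum_ju'_j\delta_{e_j}$ has the same first flag moments as $\delta_u$. So $\Gamma_1\le0$ provides a mixed action $q(u)$ with $q(u)^\top Lu'\le\bar\ell_a^\top u'$ for all such $u'$ and all $a$. By (2),

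$$q(u)^\top Lv-\bar\ell_a^\top v\le c\|Su-Sv\|_1\qquad\text{for all }v\in\triangle_M\text{ and all }a.\tag{14}$$

Consider the finite zero-sum game in which the opponent chooses $(x_{1:T},j_{1:T},\pi)$ and the learner pays $\sum_t\big(L_{I_t,j_t}-\bar\ell_{\pi(x_t)}(j_t)\big)$. Its value bounds the minimax regret for $\Pi$ from above. By the minimax theorem, it suffices to play against a known prior.

Given the past and $x_t$, let $u$ be the law of $j_t$, and let $u^\pi$ be its law given also $\pi$. Play uniformly with probability $\gamma$, and play $q(u)$ otherwise.

Let $\iota_t$ be the mutual information between $\pi$ and the action and feedback of round $t$, conditional on the past and $x_t$. Pinsker's inequality gives

$$\iota_t\ge\frac{\gamma}{2N^2}\,\mathbb E\|Su^\pi-Su\|_1^2.$$

By (14), the expected payment in round $t$ is at most $\gamma+c\sqrt{\iota_t/\gamma}$. The chain rule gives $\sum_t\iota_t\le\log K$, so the total is at most $\gamma T+c\sqrt{T\log K/\gamma}$. Taking $\gamma=\min\{1,(\log K/T)^{1/3}\}$ proves (a).

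### D.2 Below the threshold

**Lemma 5.** *Fix $K$ and a finite $D\ge1$. If $C^{D-1}=o(T^D)$, then $\limsup_T\mathcal R^*/T\le\max\{\Gamma_D,0\}$.*

*Proof.* Fix $\eta>0$. We first claim that there is $\delta>0$ such that every vector $z$ admits a mixed action $q(z)$ with

$$\operatorname{reg}(q(z),\nu)\le\Gamma_D+\eta\quad\text{whenever }\|\operatorname{mom}_D(\nu)-z\|_\infty\le\delta.\tag{15}$$

Otherwise, take counterexamples $z_n$ with $\delta_n\to0$. The attainable moment vectors form a compact set, so a subsequence converges to an attainable $z$. Let $q$ attain the minimum at $z$ in the definition of $\Gamma_D$, and choose $\nu_n$ violating (15) at $z_n$ for this $q$. A weak limit point $\nu$ has $\operatorname{mom}_D(\nu)=z$. Since each $W_a$ is continuous, it also has $\operatorname{reg}(q,\nu)\ge\Gamma_D+\eta$, a contradiction.

Discard the contexts with $\mu_x<\eta/C$. Partition the others into at most $N^K$ cells on which every policy is constant, and discard the cells of mass below $\eta N^{-K}$. The total discarded mass is at most $2\eta$. For each remaining cell $G$, let $\nu_G$ be the law of $u_x$ given $x\in G$.

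Play uniformly for $\operatorname{Poisson}(\eta T)$ rounds. At $x$, this gives counts with mean vector $k_xSu_x$, where $k_x=\eta T\mu_x/N$. Estimate each monomial of degree at most $D$ as in (5), and average over $G$ with weights $\mu_x/\mu(G)$. The resulting estimates of $\operatorname{mom}_D(\nu_G)$ are unbiased. Each has variance at most

$$c'\sum_{x\in G}\mu_x^2\big(k_x^{-1}+k_x^{-D}\big)\le c''\big(T^{-1}+C^{D-1}T^{-D}\big)\longrightarrow0,$$

where $c'$ and $c''$ depend only on the game, $K$, $D$ and $\eta$.

With probability $1-o(1)$, all estimates are therefore within $\delta$ of their targets. From then on, play the mixed action given by (15) in each remaining cell, and play arbitrarily elsewhere. The regret is at most $T(\max\{\Gamma_D,0\}+4\eta+o(1))$, uniformly over instances. Let $\eta\to0$. $\square$

Every game also satisfies $\lim_D\Gamma_D\le0$. To see this, approximate each $\phi_a$ on $[0,1]^d$ within $\eta$ by a polynomial $P_a$. For large $D$, the moments determine every $\int P_a(Su)\,d\nu$. The action minimizing this integral has $\operatorname{reg}\le2\eta$.

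Lemma 5 now gives the sublinear statements in (b) and (c).

### D.3 Above the threshold

**Lemma 6.** *Suppose $\Gamma_D>0$ for a finite $D\ge1$, and $K\ge N$. There are $A,\kappa>0$ such that $\mathcal R^*\ge\kappa T/2$ whenever $C\ge AT^{(D+1)/D}$.*

*Proof.* Choose a moment vector at which the minimum defining $\Gamma_D$ is positive. For every $q$, some pair $(\nu,a)$ with these moments has $\int(q^\top Lu-W_a)\,d\nu>0$. By compactness of $\triangle_N$, finitely many pairs $(\nu_i,a_i)$ suffice. The minimax theorem gives probability weights $w_i$ and $\kappa>0$ such that every action $b$ satisfies

$$\sum_iw_i\int\ell_b^\top u\,d\nu_i\ge\bar W+\kappa,\qquad\text{where }\bar W=\sum_iw_i\int W_{a_i}\,d\nu_i.$$

Take uniform contexts and the $N$ constant policies. Draw $i\sim w$, and then draw the $u_x$ independently from $\nu_i$. The expected benchmark is at most $T\bar W$.

Let $E_t$ be the event that $x_t$ is new and no context has appeared more than $D$ times. For $A\ge1$,

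$$\mathbb P(E_t^c)\le T/C+T^{D+1}/C^D\le2/A.$$

Condition on a context sequence in $E_t$ and on the learner's random seed. Given $i$, the probability of any feedback history is a product, over contexts, of flag moments of order at most $D$. It does not depend on $i$. As $x_t$ is new, $I_t$ is independent of $(i,u_{x_t})$.

The conditional expected loss is thus at least $\bar W+\kappa$. Since $\bar W+\kappa\le1$, each round contributes regret at least $\kappa-2/A$. Take $A=4/\kappa$. $\square$

The linear statement in (b) follows by applying Lemma 6 with $D-1$. For (c), apply it with any integer greater than $1/\delta$.

### D.4 Games of every degree

In a globally observable game, the first flag moments determine all differences $\int(W_a-W_b)\,d\nu$. Playing an action that minimizes $\int W_a\,d\nu$ shows that the degree is $1$.

By Theorem 3, the treatment game has linear regret at $C=\lceil T^\beta\rceil$ for every $\beta>1$. Lemma 5 therefore rules out every finite degree for it.

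Now fix $2\le D<\infty$. Define two laws on $\{0,1/D,\dots,1\}$ by giving $l/D$ mass $2^{1-D}\binom Dl$, using the even $l$ for one law and the odd $l$ for the other. By the finite difference formula, their moments agree through order $D-1$, and their $D$th moments differ by

$$4\eta:=2^{1-D}D!/D^D.$$

Let $s_0$ be the midpoint of these $D$th moments, and put $\psi(s)=s_0-s^D$. Label the laws $\sigma_\pm$ so that $\int\psi\,d\sigma_\pm=\pm2\eta$.

Let $\psi_n$ be the piecewise linear interpolant of $\psi$ at the multiples of $1/n$. It is concave on $[0,1]$. Choose a multiple $n$ of $D$ such that $|\psi_n-\psi|\le\eta/2$.

The game has outcomes $(y,h)\in\{0,1\}^n\times\{0,1\}$ and actions $(a,i)\in\{0,1\}\times[n]$. Action $(a,i)$ reveals $y_i$ and has loss

$$a\,\psi(\bar y)+\eta\,\mathbb 1\{a=h\},\qquad \bar y=\frac1n\sum_iy_i.$$

An affine rescaling puts the losses in $[0,1]$ without changing the degree.

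The flag records $f_i=\mathbb P(y_i=1)$. Let $\bar f$ be the average of the $f_i$. Jensen's inequality gives $\mathbb E\psi(\bar y)\le\psi_n(\bar f)$. Equality is attained by

$$y_i=\lfloor U+f_1+\dots+f_i\rfloor-\lfloor U+f_1+\dots+f_{i-1}\rfloor,$$

with $U$ uniform on $[0,1)$, because $\sum_iy_i$ then takes at most two consecutive values. Hence

$$W_{(a,i)}=\eta+a\,\psi_n(\bar f).$$

*Moments of order $D$ suffice.* They determine $v=\int\psi(\bar f)\,d\nu$, which is within $\eta/2$ of $g=\int\psi_n(\bar f)\,d\nu$. The benchmark is $\eta+\min\{0,g\}$.

If $v\ge\eta/2$, choosing $a=0$ meets the benchmark. If $v\le-\eta/2$, choosing $a=1$ does. Otherwise $|g|\le\eta$, and a uniform choice of $a$ has expected loss at most $(g+\eta)/2\le\eta+\min\{0,g\}$. So $\Gamma_D\le0$.

*Moments of order $D-1$ do not suffice.* Draw $s\sim\sigma_\pm$, set every $f_i=s$, use the maximizing law of $y$, and fix $h\in\{0,1\}$. The four resulting measures have the same flag moments through order $D-1$. Also, $\psi_n=\psi$ on the support of $\sigma_\pm$. Suppose a mixed action chooses $a=1$ with probability $p$.

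- If $p\ge1/2$, use $\sigma_+$ and $h=1$. The loss is $3\eta p$ and the benchmark is $\eta$.
- If $p\le1/2$, use $\sigma_-$ and $h=0$. The loss is $\eta-3\eta p$ and the benchmark is $-\eta$.

In both cases the excess is at least $\eta/2$. Thus $\Gamma_{D-1}>0$, and the degree is exactly $D$. This proves (d). $\square$
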